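# Optimal Distortion of Partitioned Asymmetric Transformations for Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

H2-ALSH reduces $c$-Approximate Maximum Inner Product ($c$-AMIP) search to $c_0$-Approximate Nearest Neighbor ($c_0$-ANN) search by splitting the data into $K$ sets and transforming each set. The smaller the distortion of the transformation, the larger the ratio $c_0$ that the reduction tolerates. We determine the best ratio over all partitions and all deterministic Euclidean transformations that remain correct on every subset of the data.

Fix $c,s\in(0,1)$. Suppose that the data norms lie in $[1,\Delta]$, that the best object has cosine at least $s$ with the query, and that $L=(\ln\Delta)/K\ge2$. In dimension at least $C(\ln\ln\Delta)^5$, for a constant $C$, the optimal ratio is
$$c_0=1+\Theta\!\left(\frac{L^{-\gamma}}{\sqrt{\ln L}}\right),\qquad \gamma=\frac{\pi}{4\arctan\sqrt s}.$$
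The transformation of H2-ALSH gives only $1+\Theta(e^{-L})$. We attain the optimum with a new logarithmic kernel transformation. We also show that $K$ non-adaptive indexes tolerate at most $1+O(1/L)$, even if they overlap and use arbitrary metrics. Hence the $\Theta(\log\Delta)$ sets that H2-ALSH uses for a constant ratio are necessary for such reductions.

**CCS CONCEPTS:** Theory of computation → Nearest neighbor algorithms; Random projections and metric embeddings.

**KEYWORDS:** Maximum Inner Product Search, Asymmetric Transformation, Nearest Neighbor Search, Lower Bounds

## 1 INTRODUCTION

Maximum Inner Product (MIP) search is a basic operation in recommendation and classification. Given a database $D\subset\mathbb R^d$ and a query $q$, it asks for
$$o^*=\arg\max_{o\in D}\langle o,q\rangle .$$
For $0<c<1$, the $c$-AMIP problem accepts any $o\in D$ with $\langle o,q\rangle\ge c\langle o^*,q\rangle$. A standard solution transforms objects and queries by two maps $P$ and $Q$ and then calls a $c_0$-ANN index [4, 11, 14].

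Huang et al. [7] identified the weak point of this approach, which they call *distortion error*. After the transformation, good and bad objects may be almost equally far from the query, so that only a very accurate index can tell them apart. Their scheme H2-ALSH has two remedies. The Query Normalized First (QNF) transformation rescales the query, and the homocentric hypersphere partition gives each shell of similar norms its own index.

However, this analysis leaves two questions. First, QNF is shown to be optimal only among rescalings of the query [7, Lemma 4.1]. Could a different transformation do much better? Second, the number of shells grows logarithmically with the ratio $\Delta$ of the largest norm to the smallest. Could a different partition avoid this growth?

We answer both questions for queries whose MIP object has cosine at least a constant $s>0$. Our reductions are deterministic, their query maps do not depend on earlier answers, and they must be correct on every subset of the indexed objects (Definition 2.2). Let $L=(\ln\Delta)/K\ge2$. Table 1 lists the results.

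| Reduction | Tolerated $c_0-1$ | Where |
|---|---|---|
| QNF on $K$ shells [7] | $\Theta(e^{-L})$ | Example 3.1 |
| Our transformation on $K$ shells | $\Omega(L^{-\gamma}/\sqrt{\ln L})$ | Theorem 4.2 |
| Any $K$ disjoint sets, any Euclidean maps | $O(L^{-\gamma}/\sqrt{\ln L})$ | Theorem 5.3 |
| $K$ shells, each indexed $O_\varepsilon(1)$ times | $\Omega(L^{-1-\varepsilon})$ | Theorem 4.3 |
| Any $K$ sets, any metric spaces | $O(1/L)$ | Theorem 5.1 |

**Table 1:** Here $\gamma=\pi/(4\arctan\sqrt s)>1$. The third row needs $d\ge C(\ln\ln\Delta)^5$ and the fifth needs $d\ge C\ln\ln\Delta$.

In summary, the transformation can be improved exponentially, and we find the limit up to a constant factor. For example, take $s=1/3$ and a single index. QNF tolerates $c_0-1=\Theta(1/\Delta)$, whereas the optimum is $\Theta\big((\ln\Delta)^{-3/2}(\ln\ln\Delta)^{-1/2}\big)$. The number of shells needed for a constant $c_0$, in contrast, can be improved by at most a constant factor. These results are asymptotic, and we report no experiments.

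Section 2 defines the model. Section 3 presents the new scheme, and Section 4 analyzes it. Section 5 proves the lower bounds on distortion. Section 6 reviews related work, and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Throughout, $c,s\in(0,1)$ are fixed, and hidden constants may depend on them. Queries are unit vectors, and objects lie in $\mathcal A=\{o\in\mathbb R^d:1\le\|o\|\le\Delta\}$. We assume $L=(\ln\Delta)/K\ge2$ unless stated otherwise. A $c_0$-ANN of a point is an object whose distance from it is at most $c_0$ times the smallest distance. Thus $c_0$ always denotes the ratio that an index actually guarantees.

*Definition 2.1 (Aligned pairs and decoys).* A pair $(q,o^*)$ is *aligned* if $\langle o^*,q\rangle\ge s\|o^*\|$. An object $o$ is a *decoy* for this pair if $\langle o,q\rangle<c\langle o^*,q\rangle$.

An assumption on the angle is already needed for QNF, whose tolerated ratio tends to $1$ as $s\to0$. The guarantee in [7, Theorem 4.2] is an average over a model of random angles, while ours are worst-case over aligned pairs.

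### 2.2 From MIP Search to NN Search

*Definition 2.2 (Reduction).* A *$K$-index reduction* on $X\subseteq\mathcal A$ consists of sets $S_1,\dots,S_K$ with union $X$ and, for each $i$, maps $P_i$ on $S_i$ and $Q_i$ on queries into a common metric space. Write $\mathrm{dist}_i(q,o)$ for the distance between $Q_i(q)$ and $P_i(o)$.

The reduction *tolerates* $c_0\ge1$ if the following holds for every finite $D\subseteq X$ and every query $q$ with an aligned MIP object in $D$. However a $c_0$-ANN of $Q_i(q)$ is chosen from each nonempty $D\cap S_i$, one of the chosen objects is a $c$-AMIP answer.

It is a *partition reduction* if the sets are disjoint and the spaces are Euclidean.

The sets and maps may depend arbitrarily on $X$, and the target dimension is unrestricted. Correctness on every subset means that objects can be deleted or filtered without changing the maps. Without such a requirement, $Q_i$ could solve the problem itself and output $P_i(o^*)$. H2-ALSH has this form. Its early stop pruning only omits calls, so our lower bounds apply to it with or without pruning.

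We say that index $i$ *serves* an aligned pair $(q,o^*)$ if $o^*\in S_i$ and
$$\mathrm{dist}_i(q,o)>c_0\,\mathrm{dist}_i(q,o^*)\quad\text{for every decoy }o\in S_i. \tag{1}$$

**Lemma 2.3.** *A reduction tolerates $c_0$ if and only if every aligned pair $(q,o^*)$ with $o^*\in X$ is served by some index.*

*Proof.* An index that serves $(q,o^*)$ cannot return a decoy when $o^*\in D$. Conversely, suppose that no index serves the pair. For each $S_i$ containing $o^*$, choose a decoy that violates (1), and let $D$ consist of these decoys and $o^*$. Then $o^*$ is the MIP object of $D$, and every nonempty index may return its nearest decoy. □

### 2.3 Analytic Notation

For a power series $f(z)=\sum_kf_kz^k$, let $\|f\|_W=\sum_k|f_k|$ be its Wiener norm. Put
$$a=\frac{1-s}{1+s},\qquad \alpha=\arccos a=2\arctan\sqrt s,\qquad \gamma=\gamma(s)=\frac{\pi}{2\alpha}.$$
The map $\zeta(z)=a(1+z)/(1-z)$ sends the unit disk onto the right half-plane and $[s,1)$ onto $[1,\infty)$. On the disk with the slit $[s,1)$ removed, the principal branch
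$$A(z)=\arccos\zeta(z)$$
is analytic and satisfies $0<\operatorname{Re}A<\pi/2$. On $(-1,s)$ it is real and decreasing, with $A(0)=\alpha$. At $t\in[s,1)$ its two one-sided limits are $\pm i\operatorname{arcosh}\zeta(t)$. On the unit circle, for $0<\theta<2\pi$,
$$A(e^{i\theta})=\frac\pi2-i\phi(\theta),\qquad \phi(\theta)=\operatorname{arsinh}\Big(a\cot\frac\theta2\Big). \tag{2}$$

## 3 THE LOGARITHMIC KERNEL SCHEME

### 3.1 Overview

We keep the shells of H2-ALSH and replace its transformation. Let $t$ be the cosine between $o$ and $q$. When $t>0$,
$$\ln\langle o,q\rangle=\ln\|o\|+\ln t .$$
On this scale, a factor $c$ is the same additive gap for every object, however small its norm. We store $\ln\|o\|$ in one coordinate and imitate $\ln t$ by a polynomial kernel. The kernel must be accurate on $[s,1]$. It must also fall to about $-L$ at $t\le0$, so that a long but orthogonal object cannot win.

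### 3.2 The LK Transformation

**3.2.1 The limit of QNF.** On a shell $Me^{-L}\le\|o\|\le M$, QNF sets $P(o)=[o;\sqrt{M^2-\|o\|^2}]$ and $Q(q)=[Mq;0]$.

*Example 3.1.* The squared distance is $2M^2(1-\langle o,q\rangle/M)$. An aligned pair has $\langle o^*,q\rangle/M\ge se^{-L}$, and equality is possible. Hence, for $d\ge2$ and any $L>0$, the largest tolerated ratio satisfies
$$c_0^2=\frac{1-cse^{-L}}{1-se^{-L}}. \tag{3}$$
For $L\ge2$ this gives $c_0=1+\Theta(e^{-L})$. Other radii do not help, since one of any $K$ shells covering $\mathcal A$ has a norm ratio of at least $e^L$. Taking $L$ to be a small constant shows that $O(\ln\Delta)$ shells tolerate any constant $c_0<\sqrt{(1-cs)/(1-s)}$.

**3.2.2 The new transformation.** Let $\kappa=\frac14\ln\frac1c$. We use a real polynomial $H(t)=\sum_{k=0}^Th_kt^k$ such that
$$H(t)\ge\ln t-\kappa\qquad\text{for }t\in[s,1], \tag{4}$$
$$H(t)\le\ln\max\{t,\,cse^{-L}\}+\kappa\qquad\text{for }t\in[-1,1]. \tag{5}$$
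Lemma 4.1 constructs it. Let $B=\|H\|_W$ and $u=o/\|o\|$. The Logarithmic Kernel (LK) transformation on a shell with outer radius $M$ is
$$P(o)=\Big[\big(\sqrt{|h_k|}\,u^{\otimes k}\big)_{k=0}^T;\ \sqrt{2\ln(M/\|o\|)}\Big],$$
$$Q(q)=\Big[\big(\operatorname{sign}(h_k)\sqrt{|h_k|}\,q^{\otimes k}\big)_{k=0}^T;\ 0\Big].$$
Since $\langle u^{\otimes k},q^{\otimes k}\rangle=t^k$ for $t=\langle u,q\rangle$, we have
$$\|Q(q)-P(o)\|^2=2B+2\ln M-2\big(\ln\|o\|+H(t)\big). \tag{6}$$
The constant $2B$ is the source of the distortion, so we want $\|H\|_W$ to be as small as possible. Section 4.2 removes the cost of the tensor powers.

### 3.3 Pre-processing Phase

Let $M_i=\Delta e^{-(i-1)L}$ and $S_i=\{o:M_ie^{-L}<\|o\|\le M_i\}$ for $1\le i\le K$. Objects of norm $1$ go to $S_K$. We transform each $D\cap S_i$ with $M=M_i$ and build a $c_0$-ANN index on it.

### 3.4 Query Phase

We call the indexes with $Q(q)$ in the order $1,\dots,K$, and we keep the returned object with the largest inner product $\varphi$. As in [7], we may stop before index $i$ if $M_i\le\varphi$, since no remaining object is better.

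## 4 THEORETICAL ANALYSIS

### 4.1 Quality Guarantee

We first construct the kernel.

**Lemma 4.1.** *For $L\ge2$, there is a real polynomial $H$ of degree $L^{O(1)}$ that satisfies (4) and (5) and has $\|H\|_W=O(L^\gamma\sqrt{\ln L})$.*

*Proof.* Let $N=(\ln L)/\alpha+N_0$, where $N_0\ge1/(cs)$ is a large constant. Define
$$\Psi(z)=\cosh(NA(z)),\qquad f(z)=(1-z)\Psi(z).$$
Since $\cosh$ is even, both one-sided limits of $\Psi$ on the slit equal $\cos(N\operatorname{arcosh}\zeta(t))$. By Morera's theorem, $f$ is analytic in the whole disk. It is real on $(-1,1)$, and
$$|f(t)|\le1\ \text{ on }[s,1),\qquad f(t)\ge\tfrac{1-s}2\,e^{NA(t)}\ \text{ on }(-1,s). \tag{7}$$

First, we bound the coefficients of $f$. Put $V=e^{\pi N/2}=O(L^\gamma)$. Then $|\Psi|\le V$ and $|\sinh(NA)|\le V$, so $|f|\le2V$. Since $(1-z)\zeta'=\zeta+a$ and $\operatorname{Re}\zeta>0$,
$$|(1-z)\Psi'(z)|\le NV\frac{|\zeta+a|}{|1-\zeta^2|^{1/2}}\le NV\left|\frac{\zeta+1}{\zeta-1}\right|^{1/2}.$$
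This is at most $\sqrt5NV$ when $|\zeta-1|\ge1/2$. The remaining points form a region with compact closure in the disk, where the maximum principle gives the same bound. Hence $|f'|\le4NV$ throughout the disk.

Parseval's identity now gives $\sum f_k^2\le4V^2$ and $\sum k^2f_k^2\le16N^2V^2$. By Cauchy–Schwarz, for every integer $T\ge1$,
$$\sum_{k\le T}|f_k|\le2V\sqrt{T+1},\qquad\sum_{k>T}|f_k|\le\frac{4NV}{\sqrt T}.$$
The choice $T=\lceil N\rceil$ gives $\|f\|_W=O(V\sqrt N)=O(L^\gamma\sqrt{\ln L})$. The choice $T=\lceil16N^2V^2\rceil$ gives a truncation $\tilde f$ of degree $L^{O(1)}$ with $|\tilde f-f|\le1$ on $(-1,1)$.

Second, we show that
$$\frac\kappa3f(t)\ge\ln\frac{cs}{\max\{t,cse^{-L}\}}\qquad\text{for }-1<t\le cs. \tag{8}$$
Let $C_1$ be a Lipschitz constant of $A$ on $[0,cs]$.

- If $t\le1/N$, then $NA(t)\ge N\alpha-C_1$. By (7), $f(t)\ge\frac{1-s}2Le^{\alpha N_0-C_1}\ge3L/\kappa$ for large $N_0$. The right side of (8) is at most $L$.
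- If $1/N<t\le cs$, then $f(t)\ge\frac{1-s}2e^{NA(cs)}\ge(3/\kappa)\ln N$ for large $N_0$. The right side of (8) is at most $\ln N$.

Finally, by the Weierstrass theorem, fix a polynomial $H_0$ that is within $\kappa/3$ of $\ln\max\{t,cs\}$ on $[-1,1]$. It depends only on $c$ and $s$. Let $H=H_0-\frac\kappa3\tilde f$. On $(-1,1)$,
$$\Big|H(t)-\ln\max\{t,cs\}+\frac\kappa3f(t)\Big|\le\frac{2\kappa}3 .$$
Both (4) and (5) follow on $[s,1)$ from $|f|\le1$. Inequality (5) follows on $[cs,s)$ from $f\ge0$, and on $(-1,cs]$ from (8). The endpoints follow by continuity. □

**Theorem 4.2.** *For every $d$ and $L\ge2$, the LK scheme is a $K$-index partition reduction on $\mathcal A$ that tolerates $c_0=1+\Omega(L^{-\gamma}/\sqrt{\ln L})$.*

*Proof.* Let $(q,o^*)$ be aligned, and let $o$ be a decoy in the same shell. Let $t^*$ and $t$ be their cosines with $q$. By (4),
$$\ln\|o^*\|+H(t^*)\ge\ln\langle o^*,q\rangle-\kappa .$$
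We have $se^{-L}\|o\|\le s\|o^*\|\le\langle o^*,q\rangle$. Hence (5) gives
$$\ln\|o\|+H(t)\le\ln\max\{\langle o,q\rangle,\,cse^{-L}\|o\|\}+\kappa\le\ln\langle o^*,q\rangle-3\kappa .$$
By (6), the squared distance to $o$ exceeds the squared distance to $o^*$ by at least $4\kappa$. The latter is at most $4B+2L$. Therefore (1) holds with
$$c_0^2=1+\frac{\kappa}{4B+2L+\kappa}, \tag{9}$$
and it still holds if each squared distance is perturbed by at most $\kappa$. Lemmas 2.3 and 4.1 complete the proof, since $\gamma>1$. □

If objects may be stored more than once, the exponent can be brought arbitrarily close to $1$.

**Theorem 4.3.** *For every $\varepsilon>0$ there is a constant $r=r(c,s,\varepsilon)$ such that, for $L\ge2$, some Euclidean $rK$-index reduction on $\mathcal A$ stores each object $r$ times and tolerates $1+\Omega_\varepsilon(L^{-1-\varepsilon})$.*

*Proof.* Fix a small $w>0$ with $\lambda=(1-c)s/w>2$. Cover $[s,1]$ by $r$ intervals $[t_0-w,t_0+w]$ with $t_0\in[s,1]$. Index each shell once per interval, using the LK transformation with
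$$H(t)=H_0(t)-\frac\kappa3\Big(\frac{t-t_0}{w}\Big)^{2k}.$$
Here $k\ge1$ is the least integer with $\lambda^{2k}\ge3L/\kappa$.

Inequality (4) holds on the part of $[s,1]$ covered by this interval. Inequality (5) holds for $t\ge cs$ because $H\le H_0$, and for $t\le cs$ because $|t-t_0|\ge\lambda w$. The proof of Theorem 4.2 uses (4) only at $t^*$, so some index serves every aligned pair with the ratio (9). Finally,
$$B=O\big((2/w)^{2k}\big)=O_w\big(L^{\ln(2/w)/\ln\lambda}\big),$$
and this exponent tends to $1$ as $w\to0$. □

### 4.2 Space and Time Complexities

**Theorem 4.4.** *Let $|D|=n$ and $0<\tau<1/2$. The LK transformation has a randomized version with target dimension $L^{O(1)}\log(n/\tau)$ that takes $L^{O(1)}d\log^2(n/\tau)$ arithmetic operations per vector. For each fixed query with an aligned MIP object, with probability at least $1-\tau$, any valid $c_0$-ANN answers with the ratio (9) yield a $c$-AMIP answer.*

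*Proof.* Replace $u^{\otimes k}$ by $z_k(u)$, where $z_0(u)=1$ and $z_k(u)=G_k(z_{k-1}(u)\otimes u)$. The matrices $G_k$ are independent, have $w$ rows, and have independent $N(0,1/w)$ entries.

For a fixed unit vector $v$ and $0<\varepsilon<1$, we have $\Pr[\,|\|G_kv\|^2-1|>\varepsilon]\le2e^{-w\varepsilon^2/8}$ [18, Ch. 2]. By polarization, $G_k$ preserves $\langle v,v'\rangle$ to within $\varepsilon\|v\|\|v'\|$, except with probability $4e^{-w\varepsilon^2/8}$.

Take $w=O(\varepsilon^{-2}\log(nT/\tau))$. Apply this bound at each step to the pairs $(u,u)$, $(u,q)$ and $(q,q)$, for all data directions $u$. With probability at least $1-\tau$, induction on $k$ gives, for all these pairs $(v,v')$,
$$|\langle z_k(v),z_k(v')\rangle-\langle v,v'\rangle^k|\le(1+\varepsilon)^k-1 .$$
For $\varepsilon=\min\{1/(2T),\kappa/(8BT)\}$, the right side is at most $2T\varepsilon$. Each squared distance then changes by at most $8BT\varepsilon\le\kappa$, which the proof of Theorem 4.2 allows. The dimension is $Tw+2$ and the time is $O(Tw^2d)$. □

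## 5 LOWER BOUNDS

### 5.1 The Hard Dataset

Let $R=2/(cs)$ and $\Lambda=\lfloor\ln\Delta/\ln R\rfloor+1$. Both lower bounds use the finite set
$$X=\{R^jv/\sqrt d:\ v\in\{\pm1\}^d,\ 0\le j<\Lambda\}\subset\mathcal A .$$
We call $j$ the *level* of an object, and put $J=\lceil\Lambda/K\rceil\ge L/\ln R$. An aligned pair $(q,o^*)$ has two kinds of decoys that we will use:

- **(D1)** every object at a lower level than $o^*$, since its norm is at most $cs\|o^*\|/2$;
- **(D2)** every object $o$ with $\langle o,q\rangle\le0$.

For $x,y\in\{\pm1\}^m$, write $\rho(x,y)=\langle x,y\rangle/m$. A random pair $(x,y)$ is *$t$-correlated* if $y$ is uniform and $x$ is obtained by flipping each coordinate of $y$ independently with probability $(1-t)/2$. This distribution is symmetric in $x$ and $y$. By Hoeffding's inequality, an average of $m$ independent $\pm1$ variables deviates from its mean by more than $\eta$ in a given direction with probability at most $e^{-m\eta^2/2}$.

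### 5.2 Overlapping Sets and Arbitrary Metrics

**Theorem 5.1.** *There is a constant $C=C(c,s)$ such that, if $L\ge2$ and $d\ge C\ln\ln\Delta$, every $K$-index reduction on $X$ that tolerates $c_0$ has $c_0\le1+O(1/L)$.*

*Proof.* Let $\beta=\lfloor(1-s)d/4\rfloor/d$, which lies in $[(1-s)/8,(1-s)/4]$. Let $m=(1-\beta)d$ and $t=1-\beta$. Fix an odd $\ell$, depending only on $s$, with $t^\ell\le\beta/2$. For $x,y\in\{\pm1\}^m$, put
$$o_j(x)=R^j[x;1,\dots,1]/\sqrt d,\qquad q(y)=[y;-1,\dots,-1]/\sqrt d .$$
Their cosine is $(1-\beta)\rho(x,y)-\beta$. It is at least $s$ if $\rho(x,y)\ge1-2\beta$, and it is negative if $\rho(x,y)\le\beta$. All probabilities below refer to $t$-correlated pairs.

First, we find an index that serves many pairs. Given $y$, the pair $(q(y),o_j(x))$ is aligned with probability at least $1/2$. By Lemma 2.3, for each $y$ and $j$ we can choose an index that serves this pair with conditional probability at least $1/(2K)$. For each $y$, some index $i(y)$ is chosen at $J$ or more levels. Let $j(y)$ be the highest of these levels. Some value $(i,j)$ of $(i(y),j(y))$ is shared by a set $Y$ containing at least a $1/(K\Lambda)$ fraction of all $y$.

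Form a bipartite graph on two copies of the cube. It has an edge $(x,y)$ if $y\in Y$ and index $i$ serves $(q(y),o_j(x))$. The edges have total probability at least $3\nu$, where $\nu=1/(6K^2\Lambda)$. Repeatedly delete any vertex whose remaining edges have conditional probability less than $\nu$ given that vertex. The deletions remove total probability less than $2\nu$. Thus a nonempty graph remains in which every vertex has conditional edge probability at least $\nu$.

Second, we find a short path to a decoy. Give the edge $(x,y)$ the length $\mathrm{dist}_i(q(y),o_j(x))$. Let $\sigma$ be the largest remaining length, and let $z_0\in Y$ be the query endpoint of an edge of this length.

Given a vertex $z_k$, a vector $z$ that is $t$-correlated with $z_k$ satisfies
$$\rho(z,z_0)\le t\rho(z_k,z_0)+\beta^2/2$$
except with probability $e^{-m\beta^4/8}$. This probability is less than $\nu$, because $K,\Lambda=O(\ln\Delta)$ and $C$ is large. Hence some remaining neighbor $z_{k+1}$ of $z_k$ satisfies the inequality. After $\ell$ steps,
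$$\rho(z_\ell,z_0)\le t^\ell+\beta/2\le\beta .$$
Since $\ell$ is odd, $z_\ell$ is on the object side. So $o=o_j(z_\ell)$ belongs to $S_i$ and has negative inner product with $q=q(z_0)$. By the triangle inequality, $\mathrm{dist}_i(q,o)\le\ell\sigma$.

Finally, index $i$ serves $q$ with objects $o^{(1)},\dots,o^{(J)}$ at increasing levels. We may take $o^{(J)}$ to be the other endpoint of the edge of length $\sigma$. By (D2), (D1) and (1),
$$\ell\sigma\ge\mathrm{dist}_i(q,o)>c_0\,\mathrm{dist}_i(q,o^{(1)})\ge c_0^J\sigma .$$
Thus $c_0^J<\ell$, and $\ln c_0\le(\ln\ell)(\ln R)/L$. □

In particular, in these dimensions every constant $c_0>1$ requires $K=\Omega(\ln\Delta)$. By Example 3.1, shells with QNF attain this order for every constant $c_0<\sqrt{(1-cs)/(1-s)}$.

### 5.3 Disjoint Sets and Euclidean Space

We first show that a polynomial of bounded Wiener norm cannot be flat on $[s,1]$ and yet large at $0$. For $0<g\le1$, let
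$$\omega(g)=g\sqrt{\ln(e/g)} .$$
This function is increasing, satisfies $g\le\omega(g)\le1$, and has $\omega(2g)\ge\frac32\omega(g)$ for $g\le1/2$.

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for every $s\in(0,1)$ and every polynomial $f$ with $|f|\le g$ on $[s,1]$, where $0<g\le1$,*
$$|f(0)|\le e\left(\frac1s+\frac{C_0\|f\|_W}{a}\right)g\,\omega(g)^{-1/\gamma(s)} .$$

*Proof.* For $N>0$, apply Cauchy's formula at $0$ to $(1+z)f(z)e^{-NA(z)}$ on the slit disk. This function is bounded and has one-sided boundary limits except at $z=1$, so the contour may be moved to the boundary. The two sides of the slit contribute at most $g/s$ in absolute value. By (2),
$$e^{-\alpha N}|f(0)|\le\frac gs+\frac{e^{-\pi N/2}}{2\pi}\sum_k|f_k|\,|I_k|,$$
where
$$I_k=\int_0^{2\pi}(1+e^{i\theta})\,e^{i(k\theta+N\phi(\theta))}\,d\theta .$$

Write $v=\sin(\theta/2)$ and $w(v)=v\sqrt{a^2+(1-a^2)v^2}$. Then $\phi'(\theta)=-a/(2w(v))$. Since $w\le1$ and $w'\ge a$,
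$$|\phi''(\theta)|=\frac{a\,w'(v)}{4w(v)^2}\Big|\cos\frac\theta2\Big|\ge\frac{a^2|\theta-\pi|}{4\pi}.$$

We use van der Corput's lemma [15, Ch. VIII, §1.2]. If $\psi$ is real and smooth with $|\psi''|\ge\lambda$ on an interval, then for smooth $G$,
$$\Big|\int Ge^{i\psi}\Big|\le O(\lambda^{-1/2})\Big(\sup|G|+\int|G'|\Big),$$
with an absolute constant. Apply it with $G=1+e^{i\theta}$ to each of the two intervals $2^{-j-1}\pi\le|\theta-\pi|<2^{-j}\pi$, for $j\ge0$. There $\lambda=Na^22^{-j}/8$ and $\sup|G|+\int|G'|=O(2^{-j})$. Summing over $j$ gives $|I_k|=O(1/(a\sqrt N))$, uniformly in $k$. Hence
$$e^{-\alpha N}|f(0)|\le\frac gs+\frac{C_0\|f\|_W}a\cdot\frac{e^{-\pi N/2}}{\sqrt N}.$$

Choose $N$ so that $e^{-\pi N/2}=\omega(g)/e$. With $u=\ln(e/g)\ge1$, we have $\pi N/2=u-\frac12\ln u\ge u/2$. Therefore $e^{-\pi N/2}/\sqrt N\le g\sqrt\pi/e\le g$. Also $e^{\alpha N}=(e/\omega(g))^{1/\gamma}\le e\,\omega(g)^{-1/\gamma}$, which proves the lemma. □

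We can now show that the LK transformation is optimal.

**Theorem 5.3.** *There is a constant $C=C(c,s)$ such that, if $L\ge2$ and $d\ge C(\ln\ln\Delta)^5$, every $K$-index partition reduction on $X$ that tolerates $c_0$ has*
$$c_0\le1+O\big(L^{-\gamma}/\sqrt{\ln L}\big).$$

*Proof.* For bounded $L$, the claim follows from Theorem 5.1, so let $L$ be large. Put $\delta=c_0-1$. We may assume $\delta\ge L^{-\gamma-1}$. Define
$$\eta=\frac1{\ln L},\qquad m=\lceil2(\gamma+2)\ln^3L\rceil,\qquad p=e^{-m\eta^2/2}\le L^{-\gamma-2}.$$
Also let $s'=s+8\eta$ and $\mu=(1-s)/2$. For large $L$ we have $1-s'\ge\mu$.

*Step 1: One set contains approximate cubes at $J$ levels.* At each level, some $S_i$ contains at least a $1/K$ fraction of the objects. The same set $S$ does so at $J$ levels. Number these levels $1,\dots,J$ by increasing norm. Let $V_j\subseteq\{\pm1\}^d$ be the set of sign vectors of the objects of $S$ at level $j$.

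The Hamming distance from a uniform sign vector to $V_j$ changes by at most $1$ when one coordinate changes. By McDiarmid's inequality [9], it deviates from its mean by $u$ or more in a given direction with probability at most $e^{-2u^2/d}$. It is zero with probability at least $1/K$, so its mean is at most $\sqrt{d\ln K/2}\le\eta d/4$. It therefore exceeds $\eta d/2$ with probability at most $e^{-\eta^2d/8}$.

Divide the coordinates into $m$ blocks of size $\lfloor(1-2\eta)d/m\rfloor$ and $\beta d$ leftover coordinates. Since $d\ge m/\eta$, we have $2\eta\le\beta\le3\eta$. Choose $\xi\in\{\pm1\}^d$ uniformly. For $x\in\{\pm1\}^m$, let $v(x)$ be $\xi$ with its $k$-th block multiplied by $x_k$, for each $k$.

Each $v(x)$ is uniform, and the assumption on $d$ gives $J2^me^{-\eta^2d/8}<1$. We can thus fix $\xi$ so that every $v(x)$ is within Hamming distance $\eta d/2$ of every $V_j$. Let $o_j(x)\in S$ be an object at level $j$ whose sign vector is this close to $v(x)$. Let $q(y)$ be $v(y)/\sqrt d$ with the leftover coordinates negated.

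The cosine of $o_j(x)$ and $q(y)$ is within $\eta$ of $(1-\beta)\rho(x,y)-\beta$. Consequently,
$$\rho(x,y)\ge s'-\eta\ \Rightarrow\ (q(y),o_j(x))\text{ is aligned}, \tag{10}$$
$$\rho(x,y)\le\eta\ \Rightarrow\ \langle o_j(x),q(y)\rangle\le0. \tag{11}$$
Since the sets are disjoint, the index of $S$ serves all these aligned pairs.

*Step 2: Average squared distances are polynomials of bounded Wiener norm.* Let $P_j(x)$ and $Q(y)$ be the images of $o_j(x)$ and $q(y)$ in this index. Translate the space so that $\mathbb E\,Q(y)=0$. For $t$-correlated $(x,y)$, define
$$F_j(t)=\mathbb E\|Q(y)-P_j(x)\|^2 .$$
The Fourier expansion on the cube gives
$$F_j(t)=\mathbb E\|P_j\|^2+\mathbb E\|Q\|^2-2\sum_{\emptyset\ne I\subseteq[m]}t^{|I|}\langle\widehat P_j(I),\widehat Q(I)\rangle .$$
By Parseval's identity, the nonconstant coefficients have absolute sum at most $\mathbb E\|P_j\|^2+\mathbb E\|Q\|^2=F_j(0)$. Let $U_j=\max_{[s',1]}F_j$, attained at $t_j$. Then
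$$\|F_j\|_W\le2F_j(0),\qquad U_j\ge F_j(s')\ge\mu F_j(0). \tag{12}$$

*Step 3: The polynomials are ordered.* For $t_j$-correlated $(x,y)$, let $\mathcal E$ be the event $\rho(x,y)<s'-\eta$. It has probability at most $p$. It depends only on the flips, so it is independent of $x$ alone and of $y$ alone. Since $\|Q-P_j\|^2\le2\|Q\|^2+2\|P_j\|^2$, the event $\mathcal E$ contributes at most $2pF_j(0)$ to $U_j$. Thus
$$\mathbb E\big[\|Q(y)-P_j(x)\|^2\,\mathbf 1_{\mathcal E^c}\big]\ge(1-2p/\mu)U_j. \tag{13}$$
Outside $\mathcal E$, the pair is aligned by (10). Also $c_0(1-p)(1-2p/\mu)\ge1$ for large $L$, since $\delta\ge L^{-\gamma-1}$ and $p\le L^{-\gamma-2}$.

Let $j<J$. Take $(x,y)$ as in (13) for level $j+1$, and let $x'$ be $t$-correlated with $y$. Outside $\mathcal E$, the object $o_j(x')$ is a decoy by (D1). Squaring (1) and averaging gives
$$F_j(t)\ge c_0^2(1-2p/\mu)U_{j+1}\ge(1+\delta)U_{j+1}\qquad\text{for all }t\in[-1,1]. \tag{14}$$

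Next take $(x,y)$ as in (13) for level $1$, and let $x'$ be independent and uniform. For every $y$, the object $o_j(x')$ is a decoy with probability at least $1-p$, by (11) and (D2). Hence, for every $j$,
$$F_j(0)\ge c_0^2(1-p)(1-2p/\mu)U_1\ge U_1. \tag{15}$$

The strict inequality in (1) implies $F_1(0)>0$, so $U_1>0$ by (12). Rescale so that $U_1=1$. By (12), (14) and (15), we have $\mu\le U_j\le1$ for every $j$. The gaps $g_j=U_j-U_{j+1}$ therefore satisfy $\mu\delta\le g_j\le1$.

*Step 4: Only few levels fit.* For $j<J$, let $f=F_j-U_j$. By (14), $|f|\le g_j$ on $[s',1]$. By (12), $\|f\|_W\le3/\mu$. By (15),
$$f(0)\ge1-U_j=g_1+\dots+g_{j-1}.$$
Apply Lemma 5.2 with $s'$ in place of $s$, and write $\gamma'=\gamma(s')\le\gamma$. Since $s'\in[s,(1+s)/2]$, there is a constant $C_2=C_2(s)$ with
$$g_1+\dots+g_{j-1}\le C_2\,g_j\,\omega(g_j)^{-1/\gamma'}. \tag{16}$$

Suppose that $n_g\ge1$ of the gaps lie in $[g,2g)$. Applying (16) to the last of them gives $(n_g-1)g\le2C_2\,g\,\omega(g)^{-1/\gamma'}$. Since $\omega\le1$, it follows that $n_g\le(2C_2+1)\omega(g)^{-1/\gamma'}$.

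Sum this bound over $g=2^k\mu\delta\le1$ with $k\ge0$. The terms decrease geometrically, so
$$J-1=O\big(\omega(\mu\delta)^{-1/\gamma'}\big).$$
We have $J-1=\Omega(L)$ and $\gamma-\gamma'=O(1/\ln L)$. Therefore
$$\omega(\mu\delta)=O(L^{-\gamma'})=O(L^{-\gamma}).$$
In particular $\delta=O(L^{-\gamma})$, so $\ln(e/(\mu\delta))=\Omega(\ln L)$. The definition of $\omega$ now gives $\delta=O(L^{-\gamma}/\sqrt{\ln L})$. □

**Corollary 5.4.** *If $L\ge2$ and $d\ge C(\ln\ln\Delta)^5$, the supremum of the ratios tolerated by $K$-index partition reductions on $\mathcal A$ is $1+\Theta(L^{-\gamma}/\sqrt{\ln L})$.*

*Proof.* A reduction on $\mathcal A$ restricts to one on $X$. Combine Theorems 4.2 and 5.3. □

### 5.4 Discussions

Theorem 5.3 uses only two-object databases from $X$ and the $2^d$ queries in $\{\pm1\}^d/\sqrt d$. We may also restrict to $d=\Theta((\ln\ln\Delta)^5)$ coordinates. A union bound therefore extends it to randomized partition reductions that fail with probability at most $\exp(-C'(\ln\ln\Delta)^5)$ on each fixed query and two-object database, for a large constant $C'$. Theorem 4.4 reaches this failure probability at a polylogarithmic cost in dimension.

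Our lower bounds do not cover constant failure probability, or query maps that depend on earlier answers. They concern reductions to a black-box ANN index, and do not bound the query time of general MIP data structures.

## 6 RELATED WORKS

L2-ALSH [14], XBOX [4] and Simple-LSH [11] append norm-dependent coordinates to each object. H2-ALSH [7] and Norm-Ranging LSH [19, 20] combine such transformations with a partition by norm. The ratio in (3) also appears, for a fixed inner product threshold, in [20]. Later schemes recenter each shell [8] or randomize the sign of the added coordinate [21]. In all of them, the inner product enters the transformed squared distance or cosine linearly. To our knowledge, (3) was the best known worst-case trade-off in our model.

The closest lower bounds concern asymmetric hash families. Neyshabur and Srebro [11] rule out such a family for inner product over all of $\mathbb R^d$. Ahle et al. [2] bound the gap between the two collision probabilities in terms of the radius of the query domain. Both results concern a single family and a fixed inner product threshold, with no separate assumption on the angle. Our bounds hold even for aligned pairs, allow an arbitrary partition, and are attained up to a constant factor in the case of Theorem 5.3.

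Several of our tools are borrowed. Asymmetric polynomial embeddings, including Chebyshev embeddings, were used by Valiant [17] and in [2]. Recursive sketching of tensor powers appears in [1]. Averaging over correlated points of the cube follows the LSH lower bound of O'Donnell, Wu and Zhou [12]. The use of concentration to find a nearly monochromatic copy of a smaller space goes back to Milman's proof of Dvoretzky's theorem (see [10]).

The number $1/\gamma$ is the harmonic measure of the unit circle in the slit disk, seen from $0$. Without its logarithmic factor, Lemma 5.2 is an instance of the classical two-constants theorem [6]. Related extremal problems occur in the work of Borwein, Erdélyi and Kós [5] and in population recovery [13]. Square-root losses between Wiener and Hardy norms, obtained by stationary phase, are also known (see [3]). The Chebyshev functions, sketches and averaging arguments are thus not new in themselves. Our contribution is the logarithmic transformation and the matching bounds for reductions from MIP search.

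## 7 CONCLUSIONS

We determined how far the two components of H2-ALSH can be improved by deterministic, non-adaptive reductions, for aligned queries in sufficiently high dimension. On $K$ disjoint sets with Euclidean indexes, the LK transformation raises the tolerated gap $c_0-1$ from $\Theta(e^{-L})$ to the optimal $\Theta(L^{-\gamma}/\sqrt{\ln L})$. Homocentric shells attain this optimum, so no other partition gains more than a constant factor. Storing each object a constant number of times brings the exponent arbitrarily close to $1$, and no choice of sets or metrics goes below $1$. The corresponding trade-off for adaptive reductions remains open.

## REFERENCES

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

[2] T. D. Ahle, R. Pagh, I. Razenshteyn, and F. Silvestri. 2016. On the complexity of inner product similarity join. In *PODS*.

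[3] B. Auxemery, A. Borichev, and R. Zarouf. 2026. Asymptotic sharpness of a Nikolskii type inequality for rational functions in the Wiener algebra. arXiv:2603.03908.

[4] Y. Bachrach et al. 2014. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. In *RecSys*.

[5] P. Borwein, T. Erdélyi, and G. Kós. 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 22–46.

[6] J. B. Garnett and D. E. Marshall. 2005. *Harmonic Measure*. Cambridge University Press.

[7] Q. Huang, G. Ma, J. Feng, Q. Fang, and A. K. H. Tung. 2018. Accurate and fast asymmetric locality-sensitive hashing scheme for maximum inner product search. In *KDD*.

[8] Q. Huang, Y. Wang, and A. K. H. Tung. 2023. SAH: Shifting-aware asymmetric hashing for reverse k-maximum inner product search. In *AAAI*.

[9] C. McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

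[10] V. D. Milman and G. Schechtman. 1986. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.

[11] B. Neyshabur and N. Srebro. 2015. On symmetric and asymmetric LSHs for inner product search. In *ICML*.

[12] R. O'Donnell, Y. Wu, and Y. Zhou. 2014. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory* 6(1).

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

[14] A. Shrivastava and P. Li. 2014. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). In *NIPS*.

[15] E. M. Stein. 1993. *Harmonic Analysis*. Princeton University Press.

[16] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[17] G. Valiant. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62(2).

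[18] M. J. Wainwright. 2019. *High-Dimensional Statistics*. Cambridge University Press.

[19] X. Yan, J. Li, X. Dai, H. Chen, and J. Cheng. 2018. Norm-ranging LSH for maximum inner product search. In *NeurIPS*.

[20] X. Yan, X. Dai, J. Liu, K. Zhou, and J. Cheng. 2018. Norm-range partition: A universal catalyst for LSH based maximum inner product search (MIPS). arXiv:1810.09104.

[21] X. Zhao et al. 2023. FARGO: Fast maximum inner product search via global multi-probing. *PVLDB* 16(5).
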